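# A Short Proof of the Bandwidth Constraints of a Disturbance Observer

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

*This paper gives a short, self-contained proof of the bandwidth constraint that Sariyildiz and Ohnishi obtained for a higher order disturbance observer (DOB). As in their derivation, the inner loop is assumed to be stable and to obey a roll-off bound. The Bode integral formula is not used. Instead, frequency-shifted copies of the sensitivity function are multiplied together, and the maximum modulus principle yields the constraint with its original constant. A finite product gives their constraints for stable loops with a real right half plane zero or pole. A separate argument gives their time-delay constraint, with a smaller constant, for a stable loop whose gain is bounded below one at large right half plane frequencies. The published filter inequalities replace the edge of the performance band by its estimate. They are proved here on the band itself, and an example shows that, for the main theorem, the replacement does not follow from the hypotheses.*

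## 1. INTRODUCTION

A DOB estimates disturbances and model errors through a low pass filter (LPF) and cancels them in an inner feedback loop [1]. A wider filter rejects more disturbances, but it may raise the sensitivity peak. Sariyildiz and Ohnishi quantified this trade-off in four theorems [2]. The first bounds the performance band of a higher order DOB (HODOB) for a minimum-phase plant. It sets the pattern for the others and is taken here as the main theorem. The remaining three treat time-delay, a right half plane (RHP) zero and a RHP pole.

The proofs in [2] follow Freudenberg and Looze [3,4]: they quote an exact formula for an integral of $\log|S|$, split the frequency axis into bands, and bound each band. Most of the work lies in the quoted formula, which is Bode's [5] for the main theorem. Its contour proof needs a branch of $\log S$, the removal of the RHP zeros of $S$, and indentations at the imaginary zeros, of which a DOB always has at least one. The most elementary earlier proofs known to me are those of Wu and Jonckheere [6] and Emami-Naeini and de Roover [7]. On that route, one factors $S$, integrates the logarithms of the factors in closed form, separates stable from unstable roots, and compares the sums of the open-loop and closed-loop poles.

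The aim of this paper is to remove all of these steps. The product of the shifts $S(s+jlh)$ over all integers $l$ is periodic and tends to one far to the right. Its modulus must therefore reach one on the imaginary axis. Counting the factors in each band then gives the constraint. The zeros of $S$ play no part, and the only function integrated is a piecewise constant bound with a power-law tail. Bode's identity is not obtained in this way, but it is not needed.

The ingredients have a history. Combining rotated copies of a function before applying the maximum principle is a classical device [8], and Lemma 2 is a form of the classical two-constants theorem. Maximum-principle and subharmonic methods for sensitivity bounds appear in [9,10]. The division into bands and the roll-off estimate come from [2,3], and the delay argument uses the idea of Littlewood's lemma [11]. I am not aware of an earlier use of the periodic product for sensitivity bounds.

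One point about the statement must be made plainly. The proof of [2, Theorem 1] shows that the performance band ends no later than a frequency $\psi w_\gamma$. It then substitutes $\psi w_\gamma$ for the end of the band to form the design rule [2, Eq. (18)]. Everything before that substitution, [2, Eqs. (20)–(23)], is recovered below with the same constants, and the rule is proved at the true end of the band. Read as a logical consequence of the hypotheses, the substituted rule is false (Section 4.2), so it is not claimed in general. The other three theorems are treated in the same way.

Section 2 fixes the model. Section 3 contains the proofs, and the main theorem is complete in Section 3.1. Section 4 examines the statement through examples, and Section 5 concludes.

## 2. DISTURBANCE OBSERVER

The plant, uncertainty weight and $n^{th}$ order LPF of [2] are

$$G=G_n(1+\Delta W)e^{-\tau s},\qquad W=\frac{w_T^{-1}s+e_{\min}}{w_T^{-1}e_{\max}^{-1}s+1},\qquad Q=\frac{g_0}{sP(s)+g_0},\tag{1}$$

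where $G_n$ is the nominal plant, $sP(s)=s^n+g_{n-1}s^{n-1}+\dots+g_1s$, and $Q$ is stable. The parameters are real and satisfy $w_T>0$, $0\le e_{\min}<e_{\max}$ and $-e_{\max}^{-1}<\Delta<1$. The inner open-loop transfer function is

$$L_i=\frac{Q(1+\Delta W)e^{-\tau s}}{1-Q}=\frac{\kappa\,(s+a)\,e^{-\tau s}}{s\,(s+b)\,P(s)},\tag{2}$$

with the positive constants

$$\kappa=g_0(1+\Delta e_{\max}),\qquad b=w_Te_{\max},\qquad a=b\,\frac{1+\Delta e_{\min}}{1+\Delta e_{\max}}.$$

For any loop $L$, the sensitivity and co-sensitivity functions are $S=1/(1+L)$ and $T=1-S$. The loop is called *stable* if $S$ is analytic and bounded in $\operatorname{Re}s\ge0$. Stability is implicit in [2], since the integral formulas require it. From $L=1/S-1=T/(1-T)$, for $0<\alpha<1$,

$$|S|\le\alpha\ \Rightarrow\ |L|\ge\frac{1-\alpha}{\alpha},\qquad\quad |T|\le\alpha\ \Rightarrow\ |L|\le\frac{\alpha}{1-\alpha}.\tag{3}$$

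For the loop (2), the *band edge* $w_*$ is the largest frequency such that $|S_i(jw)|\le\alpha$ on $[0,w_*]$. It is finite because $S_i(jw)\to1$, and $|S_i(jw_*)|=\alpha$ by continuity.

## 3. BANDWIDTH CONSTRAINTS

### 3.1. Minimum-phase Plant

*Lemma 1:* Let $S$ be a rational function with no poles in $\operatorname{Re}s\ge0$, and let $S(s)=1+O(s^{-2})$ at infinity. Then, for every $h>0$, there is a real $w_0$ such that

$$\prod_{l\in\mathbb Z}\big|S\big(j(w_0+lh)\big)\big|\ge1.\tag{4}$$

*Proof:* Let $F(s)=\prod_{l\in\mathbb Z}S(s+jlh)$. On each half-strip $\operatorname{Re}s\ge0$, $|\operatorname{Im}s|\le Y$, the $l^{th}$ factor is $1+O(l^{-2})$ uniformly, so the product converges uniformly. Thus $F$ is continuous in $\operatorname{Re}s\ge0$ and analytic inside. It has period $jh$, and it tends to one as $\operatorname{Re}s\to\infty$ because each factor does.

Hence $F(s)=f(e^{-2\pi s/h})$, where $f$ is continuous on the closed unit disc and $f(0)=1$. The singularity at $0$ is removable, so $f$ is analytic in the open disc. By the maximum modulus principle, $|f|\ge1$ at some point of the unit circle. This is (4). ∎

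*Theorem 1:* Let $\tau=0$, and assume that $|S_i(jw)|\le\alpha<1$ for $0\le w\le w_\beta$.

(a) If $n=1$, the inner loop is stable for every $g_0>0$, and $\|S_i\|_\infty\le(a+b)/(2\sqrt{ab})$, a bound independent of $g_0$. If also $\Delta\ge0$, then $\|S_i\|_\infty\le1$. The performance is limited by $w_\beta\le\alpha\kappa\max(1,a/b)/(1-\alpha)$.

(b) Let $n=k+1\ge2$. Assume that the inner loop is stable and that, for some $w_\gamma>w_\beta$ and $\delta\le1/2$, it obeys the roll-off bound of [2, Eq. (14)],

$$|L_i(jw)|\le\delta\,(w_\gamma/w)^{k+1},\qquad\forall w\ge w_\gamma.\tag{5}$$

Put $m=\sup_{w\in[w_\beta,w_\gamma]}\log|S_i(jw)|$. Then

$$w_\beta\log\alpha+m\,(w_\gamma-w_\beta)+\frac{3\delta}{2k}\,w_\gamma\ge0.\tag{6}$$

Consequently, if $m>\log\alpha$, then

$$w_\beta\le w_*\le\psi w_\gamma,\qquad\psi=\frac{m+\frac{3\delta}{2k}}{m+\log(\alpha^{-1})},\tag{7}$$

and the LPF satisfies

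$$|Q(jw)|\ge\frac{1-\alpha}{1+\alpha|\Delta W(jw)|},\ \ \forall w\in[0,w_*],\qquad\text{and}\qquad\frac{|1-Q(jw_*)|}{|1+\Delta WQ(jw_*)|}=\alpha.\tag{8}$$

If $|S_i|$ does not fall below $\alpha$ again after $w_*$, the last ratio is also at least $\alpha$ at $\psi w_\gamma$.

*Proof:* Consider (b) first. Since $|S_i|\le1/(1-|L_i|)$ for $w\ge w_\gamma$, and $-\log(1-x)\le3x/2$ on $[0,1/2]$,

$$\log|S_i(jw)|\le\varphi(w):=\begin{cases}\log\alpha,&|w|\le w_\beta,\\ m,&w_\beta<|w|\le w_\gamma,\\ \frac{3\delta}{2}\,(w_\gamma/|w|)^{k+1},&|w|>w_\gamma.\end{cases}$$

By (2), $S_i=1+O(s^{-2})$. So Lemma 1 gives, for each $h>0$, a frequency $w_0$ with

$$h\sum_{l\in\mathbb Z}\varphi(w_0+lh)\ge0.$$

Whatever $w_0$ is, this Riemann sum differs from $\int_{\mathbb R}\varphi$ by at most $h$ times the total variation of $\varphi$, which is finite. Letting $h\to0$ gives $\int_{\mathbb R}\varphi\ge0$, which is (6).

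If $m>\log\alpha$, then $w_\beta\le w_*<w_\gamma$, and $m$ is unchanged when $w_\beta$ is raised to $w_*$. Rearranging (6) for $w_*$ gives (7). Finally, $S_i=(1-Q)/(1+\Delta WQ)$, so on $[0,w_*]$

$$1-|Q|\le|1-Q|\le\alpha\,(1+|\Delta W||Q|).$$

Together with $|S_i(jw_*)|=\alpha$, this gives (8). The last assertion follows from $\psi w_\gamma\ge w_*$.

For (a), the characteristic polynomial $s^2+(b+\kappa)s+\kappa a$ has positive coefficients, so the loop is stable. Moreover,

$$L_i(jw)=\kappa\,\frac{(b-a)-j\,(w+ab/w)}{w^2+b^2}.$$

The distance from $-1$ to the line through $0$ and $L_i$ is $|\operatorname{Im}L_i|/|L_i|$. As $w+ab/w\ge2\sqrt{ab}$ for $w>0$, it follows that $|1+L_i|\ge2\sqrt{ab}/(a+b)$. If $\Delta\ge0$, then $a\le b$, so $\operatorname{Re}L_i\ge0$ and $|1+L_i|\ge1$. The bound on $w_\beta$ follows from (3) and $|L_i(jw)|\le\kappa\max(1,a/b)/w$. ∎

The condition $m>\log\alpha$ only says that the denominator of $\psi$ is positive, which the division in [2] also requires. It holds whenever the peak is at least one. It also holds whenever $\alpha<2/3$, because $|S_i(jw_\gamma)|\ge2/3$.

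### 3.2. Plant with Time-Delay

A delay makes the loop gain decay exponentially along horizontal lines. It is therefore enough to slide a finite band to the right. Neither an integral over all frequencies nor an estimate of its tail is needed.

*Theorem 2:* Let $\tau>0$ and $n\ge1$, and let the inner loop (2) be stable. Assume that $|S_i(jw)|\le\alpha<1$ for $0\le w\le w_\beta<R$, and that

$$|L_i(s)|\le\delta<1\qquad\text{for }\operatorname{Re}s\ge0,\ |s|\ge R.\tag{9}$$

Put $m=\sup_{w\in[w_\beta,R]}\log|S_i(jw)|$. Then

$$w_\beta\log\alpha+m\,(R-w_\beta)+\frac{\pi\delta}{\sqrt2\,\tau}\ge0.\tag{10}$$

Consequently, if $m>\log\alpha$, then

$$\frac{w_*}{R}\le\frac{m+\frac{\pi\delta}{\sqrt2\,\tau R}}{m+\log(\alpha^{-1})},\qquad\frac{|Q(jw)|}{|1-Q(jw)|}\ge\frac{1-\alpha}{\alpha\,|1+\Delta W(jw)|},\ \ \forall w\in(0,w_*].\tag{11}$$

*Proof:* The zeros of $S_i$ in $\operatorname{Re}s\ge0$ are the roots of $sP(s)$ there. By (9), they lie in $|s|<R$. Let $\sigma_0\ge0$ be their largest real part, and let $Z(\sigma)$ count, with multiplicity, those whose real part exceeds $\sigma$. Put

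$$U(\sigma)=\int_0^R\log|S_i(\sigma+jw)|\,dw,\qquad\sigma\ge0.$$

The integrand has only finitely many logarithmic singularities, so $U$ is continuous. Also $U(\sigma)\to0$ as $\sigma\to\infty$.

If no zero has real part $\sigma$, then $2U'(\sigma)=\int_{-R}^R\operatorname{Re}(S_i'/S_i)(\sigma+jw)\,dw$. This is the increase of $\arg S_i$ from $\sigma-jR$ to $\sigma+jR$. Complete that segment to a rectangle whose right side is at $\operatorname{Re}s=\sigma+R$. On the three new sides $|L_i|<1$, so the principal argument of $S_i$ is continuous there, and

$$|\operatorname{Arg}S_i|\le\arcsin|L_i|\le\tfrac\pi2|L_i|.\tag{12}$$

The argument principle and conjugate symmetry give

$$U'(\sigma)=\operatorname{Arg}S_i(\sigma+jR)-\pi Z(\sigma).\tag{13}$$

For $\sigma<\sigma_0$ we have $Z\ge1$, so $U'<0$.

For $\sigma>\sigma_0$, put $s=\sigma+jR$ and $s_0=\sigma_0+jR$. Every root of $(s+b)P(s)$ is farther from $s$ than from $s_0$. Since $\operatorname{Re}(a/s_0)\ge0$,

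$$|1+a/s|\le1+a/|s_0|\le\sqrt2\,|1+a/s_0|.$$

Hence (2) and (9) give $|L_i(s)|\le\sqrt2\,\delta\,e^{-\tau(\sigma-\sigma_0)}$. Integrating (13) and using (12),

$$-U(0)=\int_0^\infty U'(\sigma)\,d\sigma\le\frac{\pi\delta}{\sqrt2\,\tau}.$$

As $U(0)\le w_\beta\log\alpha+m(R-w_\beta)$, this proves (10). The first part of (11) follows as in Theorem 1, and the second follows from (3). ∎

The constant $\pi/\sqrt2$ is smaller than the $3\pi/4$ of [2, Theorem 2], and the roll-off factor assumed there is not needed in (9). For a first order DOB, the left side of the filter inequality is $g_0/w$.

### 3.3. Non-minimum Phase Plant

#### *3.3.1. A Finite Product*

At a finite point of the RHP, rotations take the place of the shifts in Lemma 1.

*Lemma 2:* Let $F$ be a proper rational function with no poles in $\operatorname{Re}s\ge0$, and let $F(x)\ne0$ for some $x>0$. Let $0=u_0<\dots<u_r=\infty$, and assume that $\log|F(jw)|\le\lambda_q$ for $u_{q-1}\le|w|\le u_q$. Then, with $\vartheta(u)=\arctan(u/x)$,

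$$\frac\pi2\log|F(x)|\le\sum_{q=1}^r\lambda_q\big(\vartheta(u_q)-\vartheta(u_{q-1})\big).\tag{14}$$

*Proof:* The function $f(\zeta)=F\big(x\frac{1-\zeta}{1+\zeta}\big)$ is analytic on the closed unit disc, and $f(e^{-2j\theta})=F(jx\tan\theta)$. The product $\prod_{l=1}^Nf(e^{2\pi jl/N}\zeta)$ equals $F(x)^N$ at $\zeta=0$. Its modulus is therefore at least $|F(x)|^N$ at some $\zeta$ on the unit circle. Of the $N$ equally spaced points $e^{2\pi jl/N}\zeta$, the $q^{th}$ band contains $\frac{2N}{\pi}\big(\vartheta(u_q)-\vartheta(u_{q-1})\big)+O(1)$. Take logarithms, divide by $N$, and let $N\to\infty$. ∎

Below, $B_S$ and $B_T$ denote the products of the factors $(\rho-s)/(\bar\rho+s)$ over the open RHP poles and zeros $\rho$, respectively, of the loop in question. Both have modulus one on the imaginary axis and at most one in the RHP.

#### *3.3.2. Plant with a RHP Zero*

In [2], the observer inverts an approximate model $\hat G_n$ that has a stable inverse. With $\tau=0$ and $r_{err}=G_n/\hat G_n$, the inner loop becomes $L_i=r_{err}(1+\Delta W)Q/(1-Q)$.

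*Theorem 3:* Let this loop be stable and have a real zero $z>0$. Assume that $|S_i(jw)|\le\alpha_\beta<1$ for $0\le w\le w_\beta$, and that $|T_i(jw)|\le\alpha_\gamma<1$ for $w\ge w_\gamma>w_\beta$. Put

$$m=\sup_{w\in[w_\beta,w_\gamma]}\log|S_i(jw)|,\quad A=\log(\alpha_\beta^{-1}),\quad c=\log(1+\alpha_\gamma),\quad d=\log|B_S^{-1}(z)|,$$

and $\vartheta_\bullet=\arctan(w_\bullet/z)$. Then each of the bounds

$$\vartheta_\beta\le\frac{c\,(\pi-2\vartheta_\gamma)+2m\vartheta_\gamma-\pi d}{2(m+A)},\qquad\vartheta_\gamma\ge\frac{2(m+A)\vartheta_\beta-\pi c+\pi d}{2(m-c)}\tag{15}$$

holds when its denominator is positive. The LPF satisfies

$$\frac{|r_{err}(1+\Delta W)Q|}{|1-Q|}\ge\frac{1-\alpha_\beta}{\alpha_\beta}\ \text{ on }(0,w_\beta],\qquad\frac{|r_{err}(1+\Delta W)Q|}{|1-Q|}\le\frac{\alpha_\gamma}{1-\alpha_\gamma}\ \text{ on }[w_\gamma,\infty).\tag{16}$$

*Proof:* The function $S_i$ vanishes at the poles of $L_i$ and equals one at $z$. For $w\ge w_\gamma$, it satisfies $|S_i|\le1+\alpha_\gamma$. Lemma 2, applied to $S_i/B_S$ at $x=z$, gives

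$$\tfrac\pi2d\le-A\vartheta_\beta+m(\vartheta_\gamma-\vartheta_\beta)+c\,(\tfrac\pi2-\vartheta_\gamma).$$

This rearranges to (15), and (16) is (3). ∎

The first bound in (15) is [2, Eq. (41)]. The second implies [2, Eq. (42)], where the nonnegative term $\pi d$ is divided by the larger number $2(m+A)$.

#### *3.3.3. Plant with a RHP Pole*

With $\tau=0$ and an outer controller $C_S$, the outer loop is $L_o=C_SG/(1+\Delta WQ)$.

*Theorem 4:* Let this loop be stable and have a real pole $p>0$. Assume that $|T_o(jw)|\le\alpha<1$ for $w\ge w_\alpha$. Then

$$w_\alpha\ge p\,\tan\left(\frac\pi2\cdot\frac{\log(\alpha^{-1})+\log|B_T^{-1}(p)|}{\log(\alpha^{-1})+\log\|T_o\|_\infty}\right),\tag{17}$$

and the LPF satisfies

$$|1+\Delta WQ(jw)|\ge\frac{1-\alpha}{\alpha}\,|C_SG(jw)|,\qquad\forall w\ge w_\alpha.\tag{18}$$

*Proof:* The function $T_o$ vanishes at the zeros of $L_o$ and equals one at $p$. In particular, $\|T_o\|_\infty\ge1$. With $\vartheta=\arctan(w_\alpha/p)$, Lemma 2 applied to $T_o/B_T$ gives

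$$\tfrac\pi2\log|B_T^{-1}(p)|\le\vartheta\log\|T_o\|_\infty+(\tfrac\pi2-\vartheta)\log\alpha.$$

Thus the angle in (17) lies in $(0,\vartheta]$, which proves (17). The inequality (18) is (3). ∎

Table 1 compares the tools behind the two sets of proofs.

Table 1: Tools used for the bandwidth constraints

| Plant | In [2] | Here |
|---|---|---|
| Minimum-phase, HODOB | Bode formula and a tail lemma | Maximum modulus of a periodic product |
| Time-delay | Bode formula with delay and a second tail lemma | Argument principle on a rectangle |
| Real RHP zero or pole | Poisson formulas | Maximum modulus of a finite product |

## 4. EXAMPLES

The proofs above do not depend on this section. It explains why Theorem 1 is stated with $w_*$ and with (5). The rule printed in [2, Eq. (18)] is

$$|Q(jw)|\ge\frac{1-\alpha}{1+\alpha|\Delta W(jw)|},\ \ \forall w<\psi w_\gamma,\qquad\text{and}\qquad|S_i(j\psi w_\gamma)|\ge\alpha.\tag{19}$$

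### 4.1. A Second Order DOB

For $n=2$, $\tau=0$ and $y=w^2$, (2) gives

$$\frac1{|S_i(jw)|^2}-1=\frac{\kappa^2a^2/y+c_1-2\kappa y}{(y+g_1^2)(y+b^2)},\qquad c_1=\kappa^2+2\kappa\,(g_1b-ag_1-ab).$$

The numerator decreases and the denominator increases with $y$. So the ratio decreases while it is positive, and it never becomes positive again. Hence $|S_i|$ crosses each level $\alpha<1$ only once. Under the hypotheses of Theorem 1(b), with $m>\log\alpha$, the second inequality of (19) therefore holds as printed for every second order DOB.

### 4.2. A Fifth Order DOB

In general, both inequalities of (19) can fail. Take $\Delta=\tau=0$ and

$$Q=\frac{3}{s^5+s^4+6s^3+4s^2+8s+3},\qquad L_i=\frac{3}{s(s^2+4)(s^2+s+2)}.$$

The first column of the Routh array is $1,1,2,\frac32,1,3$, so $S_i=1-Q$ is stable. For $w\ge10$ we have $|L_i(jw)|\le4/w^5$. Thus (5) holds with $k=4$, $w_\gamma=10$ and $\delta=1/2$.

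Since $S_i(0)=0$, every $\alpha\in(0,1)$ is admissible with a small enough $w_\beta$. Since $S_i(j\sqrt2)=4$, the number $m$ is the maximum of $\log|S_i|$ on $[0,10]$. It is positive and does not depend on $\alpha$.

- If $\log(\alpha^{-1})=3/16$, then $\psi w_\gamma=10$. But $|Q(10j)|<10^{-4}<1-\alpha$, so the first inequality fails just below $w=10$.
- If $\log(\alpha^{-1})=4m+15/16$, then $\psi w_\gamma=2$. But $S_i(2j)=0$, so the second inequality fails.

If $s^2+4$ is replaced in $L_i$ by $s^2-\varepsilon s+4$, with $\varepsilon>0$ small, the filter remains stable while $L_i$ acquires RHP poles. A minimum-phase plant therefore does not guarantee the zero value of the Bode integral used in [2]. Theorem 1 covers this case without change.

### 4.3. Comments on the Roll-off Bound

The proof in [2] uses (5), although the statement there abbreviates it to $|L_i(jw)|\le\delta$ for $w\ge w_\gamma$. The abbreviated condition is not sufficient.

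Take $\Delta=\tau=0$ and $Q=(s+1)^{-1}(\varepsilon s+1)^{-10}$, so that $k=10$. Then $|L_i(jw)|\le1/(w-1)\le\delta=0.1$ for $w\ge w_\gamma=11$. As $\varepsilon\to0$, $S_i(jw)$ tends to $jw/(jw+1)$ uniformly on $[0,11]$. Hence $\alpha=3/4$ and $w_\beta=1$ are admissible for small $\varepsilon$. However, $m\to-\frac12\log\frac{122}{121}$, and so $\psi w_\gamma\to0.42\ldots<w_\beta$.

## 5. CONCLUSION

For a stable inner loop with the roll-off (5), the bandwidth constraint of a HODOB follows from one application of the maximum modulus principle and a Riemann sum. The same device gives the constraints for a real RHP zero or pole, and a finite-band argument gives the delay constraint under (9). No sensitivity integral formula is quoted, and no constant is weakened. The filter inequalities hold on the actual performance band, and $\psi w_\gamma$ should be read as an upper bound for the edge of that band.
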